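# Differential Phase-contrast Interior Tomography with Bent Rays: Non-uniqueness on Small Regions of Interest

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the straight-ray model, truncated differential phase data determine any refractive index that is piecewise polynomial in the region of interest (ROI). We show that this uniqueness fails, for sufficiently small ROIs, when the rays obey the exact law of refraction. In the plane we construct a smooth one-parameter family of indices that take different constant values on one fixed ROI. Every ray through the ROI has the same exit point, deflection and optical length for all members of the family. The indices have no trapped rays or conjugate points, and can be taken arbitrarily close to vacuum in $C^1$, with an ROI radius that depends on the closeness. A second family shows that knowing the index on a small subregion does not restore uniqueness. Finally, in every dimension at least two, we give a pair of indices within $O(\delta)$ of vacuum that have the same interior data and equal $1$ and $1-\delta$ on an ROI of relative radius $\delta/32$.

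## 1. Introduction

Differential phase-contrast imaging measures the angle through which a specimen deflects a ray. To first order in the decrement $1-n$, this angle is a derivative of the Radon transform of the decrement. Reconstruction theory is built on this linearization, in which the deflection is computed along an undeflected line.

When only the lines through an ROI are measured, the linear problem has a large null space [1], which prior information removes. It is enough to know the image on an arbitrarily small subregion [2, 3], or to know that it is piecewise constant or polynomial in the ROI [4, 5]. Cong and Wang proved uniqueness for piecewise polynomial indices from differential phase data, and proposed total variation (TV) minimization for the reconstruction [6]. Later work treated higher derivatives of the data [7], stability and analytic priors [8], and higher dimensions [9]. The uniqueness results hold however small the ROI is, and all concern straight lines. The question of curved rays is raised, for the linear problem, in [9].

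With exact refraction the problem is nonlinear, because the rays depend on the unknown index. Complete travel time data determine a simple planar index [10]. In dimension at least three, rays near a strictly convex boundary point determine the index near that point [11]. It is therefore natural to expect that interior tomography also remains exact, at least for weak indices, or among the indices close to the true one.

In this paper, we show that both expectations are false for small ROIs. Our main result, Theorem 1, gives a smooth curve of weak, simple planar indices with identical interior data, equal to $c+t$ on a small disk that does not depend on $t$. Thus the strongest form of the piecewise constant prior, a single constant, does not give even local uniqueness. The same theorem treats the known-subregion prior. Theorem 2 is elementary. It shows that, on an ROI whose size is comparable to the displacement of the rays, the ambiguity can be as large as the decrement itself.

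The proof of Theorem 1 encodes an index by holomorphic disks with boundary on a Lagrangian surface. This idea is due to LeBrun and Mason, who used it for Zoll metrics [12]. Related twistor spaces for tomography are studied in [13]. We prove the planar version that we need, using Bishop's equation [14]. The new ingredients are a holomorphic flow with a real jump, which preserves the interior data, and a foliation invariant under that jump, which keeps the index constant in the ROI.

## 2. Bent-ray Interior Tomography Theory

Write $z=x_1+ix_2$ and $\Omega_r=\{|z|<r\}$. An *index on* $\Omega_A$ is a smooth positive function $n$ with $n-1$ compactly supported in $\Omega_A$. Its rays are the geodesics of $n^2|dz|^2$. It is *simple* if no ray is trapped in $\overline\Omega_A$ or has conjugate points there. The *impact parameter* of an incoming ray is the distance of its initial line from the origin. Its *data* are its exit point, its exit direction and its optical length $\int n\,|dz|$. These include the differential phase data. We take $A=4$ during the construction.

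We complexify the space of lines. For $(Y,\lambda)\in\mathbb C^2$ with $\lambda\ne0$, put

$$s=\frac{Y}{2\lambda},\qquad \lambda=e^{i\theta},\qquad \omega=ds\wedge d\theta=\frac{dY\wedge d\lambda}{2i\lambda^2}.$$

The Hamiltonian field of a holomorphic function $H$ is

$$X_H=H_s\partial_\theta-H_\theta\partial_s=2i\lambda^2(H_Y\partial_\lambda-H_\lambda\partial_Y). \tag{1}$$

The words *even* and *odd* refer to the involution $\iota(Y,\lambda)=(Y,-\lambda)$, that is, $(s,\theta)\mapsto(-s,\theta+\pi)$. The cylinder $G=\{s,\theta\text{ real}\}$ is the space of oriented straight lines.

A *graph* is an $\iota$-invariant surface

$$\Lambda=\{s=\sigma+i\xi(\sigma,\tau),\ \theta=\tau+i\eta(\sigma,\tau)\},\qquad(\sigma,\tau)\in\mathbb R\times\mathbb R/2\pi\mathbb Z,$$

where $F=(\xi,\eta)$ is real, smooth and compactly supported. On $\Lambda$ we have $\operatorname{Im}\omega=d(\xi\,d\tau-\eta\,d\sigma)$. We call $\Lambda$ *admissible* if this form vanishes for $|\sigma|<5$ and $\|F\|:=\|F\|_{C^{1,1/2}}<\varepsilon_0$, a small absolute constant. An odd function $\psi$ with $d\psi=\xi\,d\tau-\eta\,d\sigma$ is a *potential* of the graph.

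A *disk through* $z$ is a map $\Delta=(Y,\lambda)$, continuous for $|\zeta|\le1$ and holomorphic for $|\zeta|<1$, that sends the unit circle into $\Lambda$ and satisfies

$$\Delta(-\zeta)=\iota\Delta(\zeta),\qquad Y(0)=z,\qquad \lambda(\zeta)=\zeta e^{u(\zeta)}\ \text{ with } u(0)\in\mathbb R.$$

For $\Lambda=G$ we have the *standard disk* $(z+\bar z\zeta^2,\zeta)$, whose boundary consists of the lines through $z$.

**Lemma 1**: An admissible graph has exactly one disk $\Delta_z$ through each $z\in\overline\Omega_4$. It is smooth in $(z,\zeta)$ and in any parameter on which $F$ depends smoothly. Put $n(z)=1/\lambda'(0)$ and $\Pi(z,\varphi)=\Delta_z(e^{i\varphi})$, and let $(\sigma,\tau)$ be the coordinates of $\Pi(z,\varphi)$ on $\Lambda$.

(a) The function $n-1$ and the difference between $\Delta_z$ and the standard disk are $O(\|F\|)$ in $C^1$, with respect to all variables. Moreover,

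$$|\nabla^2n(z)|\le C\big(\|F\|+\|(\nabla^2F)(\sigma,\tau)\|_{L^2(d\varphi)}\big). \tag{2}$$

(b) We have $\Pi^*\omega=d\alpha$, where $\alpha=n(-\sin\varphi\,dx_1+\cos\varphi\,dx_2)$. If $(z,\varphi)$ denotes the position $z$ and the direction $ie^{i\varphi}$, then $\Pi$ is constant along every ray of $n$.

**Proof**: Let $\langle\cdot\rangle$ be the mean on the circle. Let $\mathcal H$ be the conjugation operator, so that $f+i\mathcal Hf$ extends holomorphically and $\langle\mathcal Hf\rangle=0$. On a disk through $z$ we have $\theta=\varphi-iu$, and $s-n(z/\zeta+\bar z\zeta)/2$ is odd and holomorphic. The boundary condition is therefore

$$\sigma=n\operatorname{Re}(ze^{-i\varphi})-\mathcal H[\xi(\sigma,\tau)],\qquad \tau=\varphi-\mathcal H[\eta(\sigma,\tau)],\qquad n=e^{\langle\eta(\sigma,\tau)\rangle}. \tag{3}$$

For small $\varepsilon_0$ this is a fixed point equation for a contraction of $L^2$, with unknown $U=(\sigma,\tau-\varphi)$. Its solution has the required parity by uniqueness. Comparing $U$ with its translates gives a uniform bound in $H^1\subset C^{1/2}$.

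The linearization of Eq. (3) is $I-\mathcal L$. Here $\mathcal L$ is multiplication by $M=(\nabla F)(\sigma,\tau)$, followed by the sum of $-\mathcal H$ and an operator of rank one with smooth range. Suppose $U\in H^j$ with $j\ge1$. By the Leibniz rule, multiplication by $M$ on $H^j$ differs by a compact operator from one of norm at most $\sup|M|$. Hence $I-\mathcal L$ is Fredholm of index zero on $H^j$. It is injective on $L^2$, so it is invertible on $H^j$. Differentiating Eq. (3) in $\varphi$ now gives $U\in H^{j+1}$. Thus $U$ is smooth, and the implicit function theorem gives smooth dependence on parameters.

Since $\|M\|_{C^{1/4}}\le C\|F\|$, the operator $\mathcal L$ is also small on $C^{1/4}$. Differentiating Eq. (3) once gives the $C^1$ estimates on the circle, and the maximum principle extends them to the disk. Differentiating twice in $z$ and inverting on $L^2$ gives Eq. (2).

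For (b), allow complex $\varphi$ in $\zeta=e^{i\varphi}$. The pullback of $\omega$ by $(z,\zeta)\mapsto\Delta_z(\zeta)$ is $d\varphi\wedge\beta$ plus a multiple of $dx_1\wedge dx_2$, where

$$\beta=s_\varphi\,d_z\theta-\theta_\varphi\,d_zs .$$

Near $\zeta=0$ we have $s=nz/(2\zeta)+O(\zeta)$ and $\theta=\varphi+i\log n+O(\zeta^2)$. So the polar part of $\beta$ is $-n\,dz/(2\zeta)$. The coefficients of $\beta+n(dz/\zeta+\zeta\,d\bar z)/2$ with respect to $dx_1,dx_2$ are thus holomorphic and odd. They are real on the circle because $\omega$ is real on $\Lambda$, so they vanish.

It follows that $\Pi^*\omega-d\alpha$ is a multiple of $dx_1\wedge dx_2$. It is closed, so it is independent of $\varphi$. It is odd, so it is zero. Finally, $d\alpha$ has rank two and its kernel is spanned by the geodesic field, while $\omega$ is nondegenerate on the surface $\Lambda$. Hence $d\Pi$ annihilates the geodesic field. ∎

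Next we construct the Hamiltonian of our deformation. We need a locally univalent function with prescribed poles, and obtain it by writing its derivative with an exponential factor, as in [15].

**Lemma 2**: There is an odd function $h$, holomorphic near $|\lambda|\le1$ and with real Taylor coefficients, such that

$$p(\lambda)=\frac{\cos\theta}{2+\cos8\theta}+h(\lambda)$$

is a locally biholomorphic map into the Riemann sphere.

**Proof**: In the closed unit disk, the first term has simple poles at the zeros $\mu$ of $B(\lambda)=\lambda^8+2-\sqrt3$, with residues $r_\mu\neq0$. No $\mu$ lies on the real or imaginary axis. Hermite interpolation therefore gives an even real polynomial $g$ with

$$e^{g(\mu)}=-r_\mu B'(\mu)^2,\qquad g'(\mu)=B''(\mu)/B'(\mu).$$

The function $e^g/B^2$ has no zeros, and its principal part at $\mu$ is $-r_\mu(\lambda-\mu)^{-2}$. Take $p=\int_0^\lambda e^g/B^2$. ∎

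Let $T_8(s)=\cos(8\arcsin s)$ be the Chebyshev polynomial. For small $\nu>0$ define

$$D=\cos8\theta+2T_8(s),\qquad P=\frac{s^3+\nu\cos\theta}{D}+\nu h(\lambda),\qquad W=\frac1P. \tag{4}$$

Both $P$ and $W$ are odd. On $G$, the zeros of $D$ form eight curves $C_j=\{s=s_j(\theta)\}$, on which $1/8<|s|<1$ and $D_s\ne0$. On the strip $|s|\le1/8$ of $G$ we have $D>0$ and $sD_s\le0$. The polynomial $\lambda^8D$ equals $\frac12+Y^8$ at $\lambda=0$. Hence

$$P=\nu h(\lambda)+O(\lambda^5)\quad\text{near each point }(Y,0)\text{ with }Y^8\neq-\tfrac12. \tag{5}$$

**Lemma 3**: If $\varepsilon_0$ is small enough, there is $w_0>0$ with the following property. For small $\nu$ there are odd functions $\psi_\nu$, supported in $1/8<|\sigma|<1$ and tending to zero in $C^\infty$ as $\nu\to0$, such that every admissible graph $\Lambda$ with potential $\psi_\nu$ on $|\sigma|\ge1/8$ satisfies:

(a) The part of $\Lambda$ where $|\sigma|\le6$ and $|W|\le w_0$ consists of eight annuli around the $C_j$, lying in $1/8<|\sigma|<1$. Near each annulus there is a holomorphic coordinate $Z$, defined up to a period that is real for real $W$, with $\omega=dW\wedge dZ$. The annulus is given by $\operatorname{Im}W=\operatorname{Im}Z=0$.

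(b) For $2\le|z|\le4$, the disk $\Delta_z$ avoids the indeterminacy points of $W$, and $W\circ\Delta_z$ omits $[-w_0,w_0]$ on $|\zeta|<1$. Near a boundary point where it takes such a value, its imaginary part has a fixed sign for $|\zeta|<1$.

**Proof**: On a fixed complex neighborhood of $C_j$, $W$ converges to $D/s^3$ as $\nu\to0$. We can therefore solve for $s=S(W,\theta)$ and put

$$Z=\int_0^\theta S_W(W,\theta')\,d\theta'.$$

Then $\omega=dW\wedge dZ$. Since $h$ has real coefficients, $S(\bar W,-\bar\theta)=\overline{S(W,\theta)}$. So the period of $Z$ is real for real $W$.

At $\nu=0$ the coordinates $W,Z$ are real on $G$. Hence $\{\operatorname{Im}W=\operatorname{Im}Z=0\}$ is a graph over a fixed neighborhood of $C_j$, converging smoothly to $G$, and $\omega$ is real on it. It contains $C_j$, because there $S_W=(s^3+\nu\cos\theta)/D_s$ is real. The closed form $\xi\,d\tau-\eta\,d\sigma$ thus vanishes on $C_j$ and has a primitive that vanishes there. Multiply this primitive by a fixed cutoff equal to one near $C_j$. Doing so for the four curves with $s_j>0$ and extending oddly defines $\psi_\nu$. Away from the curves $P$ is uniformly bounded, so (a) holds for small $w_0$.

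For (b), first take $\nu=0$ and the standard disk. On the unit circle $s$ crosses $[-1,1]$ twice, and $D$ alternates in sign at the nine points $s=\cos(j\pi/8)$. So $\lambda^8D$, a polynomial of degree at most 16 in $\zeta$, has 16 simple zeros on the circle and no others. Around each zero choose a small polar rectangle in the closed disk, on which the radial derivative of $\operatorname{Im}W$ does not vanish. Choose it so that its outer arc maps into the interior of the region where the cutoff equals one. Outside the rectangles, $\lambda^8D$ is bounded away from zero and $P$ is bounded.

By Lemma 1(a) and compactness in $z$, these properties persist uniformly for small $\nu$ and $\varepsilon_0$. On the outer arcs $\operatorname{Im}W=0$ holds exactly. Hence $\operatorname{Im}W$ has a fixed sign inside each rectangle. Decreasing $w_0$ finishes the proof. ∎

We now define the deformation. For $0<w<w_0$, let $k(x)$ be a constant multiple of $x\exp(-1/(w^2-x^2))$ on $(-w,w)$ and zero elsewhere, normalized by $\int xk(x)\,dx=1$. Put

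$$\kappa(W)=\int\frac{k(x)}{W-x}\,dx,\qquad V=i\kappa(W)X_W. \tag{6}$$

The function $\kappa$ is even and holomorphic off $[-w,w]$, and $\kappa=W^{-2}+O(w^2W^{-4})$ for $|W|\ge2w$. It has a single-valued primitive $K$. Its boundary values on the real axis are $\kappa_0\mp i\pi k$, where $\kappa_0$ is smooth and real.

Since also $V=-iW^2\kappa(W)X_P$, the field $V$ is holomorphic wherever $W$ has a value in the Riemann sphere outside $[-w,w]$. Its flow $\Theta_t$ preserves $W$ and $\omega$ and commutes with $\iota$. By Eqs. (1) and (5), $V=O(\lambda^2)$ near the points in Eq. (5). So $\Theta_t$ fixes these points and its differential there is the identity. Near the annuli,

$$\Theta_t(W,Z)=(W,\,Z+it\kappa(W)). \tag{7}$$

Given a graph $\Lambda_0$ as in Lemma 3, move its part $|\sigma|\le6$ by $\Theta_t$ where $W\notin[-w,w]$, and by $Z\mapsto Z+it\kappa_0(W)$ on the annuli. The two rules agree on their overlap, and $\omega$ is real on the resulting surface. After a fixed cutoff of $F$ in $|\sigma|>5$, we obtain a smooth family of admissible graphs $\Lambda_t$ for small real $t$. Let $n_t,\Delta_z^t,\Pi_t,\alpha_t$ be given by Lemma 1.

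**Lemma 4**: For small $t$, we have $n_t=n_0$ on $2\le|z|\le4$. If a ray enters $\Omega_3$ at $(z,\varphi)$ with $|\operatorname{Re}(ze^{-i\varphi})|\le1/9$, then its exit point, exit direction and optical length in $\Omega_3$ are independent of $t$.

**Proof**: Let $2\le|z|\le4$. By Lemma 3(b) and Eq. (7), the map $\Theta_t\circ\Delta_z^0$ is holomorphic on the open disk and extends continuously to the circle, for small $t$ uniformly in $z$. At a boundary point with $W\in[-w,w]$, its value is

$$(W,\ Z+it\kappa_0(W)\pm\pi tk(W)).$$

The last term is real, so this point lies on $\Lambda_t$ for either sign. The other boundary values lie on $\Lambda_t$ by definition. The values $Y(0)$ and $\lambda'(0)$ are unchanged, and $\lambda/\zeta$ remains free of zeros for small $t$. Uniqueness in Lemma 1 gives

$$\Delta_z^t=\Theta_t\circ\Delta^0_z,\qquad n_t(z)=n_0(z). \tag{8}$$

Let $v_-$ be the entry state in the statement, and $v_+$ its exit state for $n_0$. By Lemma 1, $\Pi_0(v_-)=\Pi_0(v_+)$, and $|\sigma|\le1/8$ at this point. There $W\notin[-w,w]$, so $\Theta_t$ is single-valued, and Eq. (8) gives $\Pi_t(v_-)=\Pi_t(v_+)$.

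Consider the outgoing states with $|z|=3$ and $|\operatorname{Re}(ze^{-i\varphi})|\le1$. On this compact set $\Pi_t$ is $C^1$-close to an embedding, so it is injective. The rays are nearly straight, so both $v_+$ and the exit state for $n_t$ belong to this set. Both have the image $\Pi_t(v_-)$, and hence they coincide.

It remains to compare the lengths. The form $\Pi_t^*(s\,d\theta)-\alpha_t$ on $\overline\Omega_3\times S^1$ is closed and odd, so it equals $de_t$ for some function $e_t$. Since $\Pi_t$ is constant along the ray, the optical length is $e_t(v_-)-e_t(v_+)$. Cartan's formula gives

$$\Theta_t^*(s\,d\theta)-s\,d\theta=d\Phi_t,\qquad \Phi_t=\int_0^t\big(s\,d\theta(V)-iK(W)\big)\circ\Theta_{t'}\,dt'.$$

Pull this back by $\Delta_z^0$ on $|z|=3$, $0<|\zeta|<1$, and let $|\zeta|\to1$. Since $\alpha_t=\alpha_0$ on $|z|=3$, the difference $e_t-e_0$ equals the boundary value of $\Phi_t\circ\Delta^0_z$ plus a constant. This takes the same value at $v_-$ and $v_+$. ∎

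We are still free to choose $\Lambda_0$ on $|\sigma|<1/8$. One choice makes all the $n_t$ constant near the origin.

**Lemma 5**: Choose $\nu>0$, $w>0$, $d>0$ and $\varepsilon\ge0$ sufficiently small, in this order. Then there is an admissible graph $\Lambda_0$, whose potential is $\psi_\nu$ plus a function supported in $|\sigma|\le d$, with the following properties.

(a) $\|F\|$ is as small as we please, and $\nabla^2F$ has a bound independent of $d$.

(b) There is $a>0$ such that, for all small $t$, $n_t$ equals a constant $c(t)$ on $\Omega_a$. Here $c(0)=1$ and $c'(0)=\varepsilon$.

(c) If $\varepsilon=0$, then $c(t)\equiv1$ and $\partial_tn_t(1/20)<0$ at $t=0$.

**Proof**: *Step 1: coordinates.* Let $E=\{Y=0,\ |\lambda|\le1\}$. Suppose that $Q$ is odd and holomorphic near $E$, that $Q=\lambda$ on $Y=0$, and that $Q=\lambda+O(\lambda^3)$. In the coordinates $(Y,Q)$ put

$$y_Q=\int_0^Y\frac{Q^2}{\lambda^2}\,\frac{\partial\lambda}{\partial Q}\,dY,\qquad\text{so that}\qquad\omega=\frac{dy_Q\wedge dQ}{2iQ^2}.$$

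The surface $\Lambda(Q)=\{|Q|=1,\ y_Q/Q\in\mathbb R\}$ is $\iota$-invariant and contains $\partial E$, and $\omega$ is real on it.

The numerator and denominator in Eq. (4) have no common zero on $E$. So $P$ maps a neighborhood of $E$ holomorphically to the sphere. On $Y=0$ it equals $\nu p(\lambda)$, and its derivative in $Y$ vanishes. By Lemma 2, the equation $\nu p(q)=P$ has a unique holomorphic solution near $E$ with $q=\lambda$ on $Y=0$. It is odd, and

$$q=\lambda+O(Y^2),\qquad q=\lambda+O(\lambda^5),$$

the second by Eq. (5). Put $y=y_q=Y+O(Y^3)$. In the coordinates $(y,q)$ we have $W=W_0(q)$, where $W_0=1/(\nu p)$. Eq. (1) then gives

$$\Theta_t(y,q)=(y+t\chi(q),\,q),\qquad \chi=2q^2W_0'\,\kappa(W_0). \tag{9}$$

For small $w$, the set where $W_0\in[-w,w]$ meets $|q|\le1$ in eight disjoint short arcs through the poles of $p$. The even function $\chi$ is holomorphic off these arcs and has a nonzero jump across them.

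*Step 2: a differential equation for $\chi$.* On $(-w,w)$ we can write $k'/k=N_1/N_2$ with polynomials $N_1,N_2$. Since $\kappa'$ is the Cauchy integral of $k'$,

$$N_2\kappa'-N_1\kappa=\int\frac{[N_2(W)-N_2(x)]k'(x)-[N_1(W)-N_1(x)]k(x)}{W-x}\,dx,$$

which is a polynomial in $W$. Therefore the odd functions

$$m=\frac2q+\frac{W_0''}{W_0'}+W_0'\,\frac{N_1}{N_2}(W_0),\qquad \rho=\chi'-m\chi=2q^2(W_0')^2\Big(\kappa'-\frac{N_1}{N_2}\kappa\Big)(W_0) \tag{10}$$

are meromorphic near $|q|\le1$. In particular, $\rho$ has no jump.

Choose a nonzero odd polynomial $b_0$, divisible by $q^3$, such that $b_0m$ and $b_0\rho$ are holomorphic near $|q|\le1$. The even function $b_0\chi/q$ has a nonzero Fourier coefficient of negative even index on $|q|=1$. Otherwise it would extend holomorphically into the disk. This would contradict its jump, since the complement of the arcs is connected. Hence a suitable constant multiple $b$ of some $q^{2j}b_0$, $j\ge1$, satisfies

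$$\frac1{2\pi i}\oint_{|q|=1}b\chi\,\frac{dq}{q^2}=1. \tag{11}$$

*Step 3: foliations.* Consider the forms

$$\varpi_t=\big(1+\varepsilon b\,(my+t\rho)\big)\,dq-\varepsilon b\,dy .$$

They are holomorphic on a full neighborhood of $E$. For small $\varepsilon$, the leaves of $\varpi_t=0$ are graphs $q=q(y)$ over a fixed small disk. Let $Q_t(y,q)$ be the value at $y=0$ of the leaf through $(y,q)$. Since $b$ is odd and divisible by $q^3$, the function $Q_t$ satisfies the conditions of Step 1. It depends holomorphically on $\varepsilon$ and equals $q$ when $\varepsilon=0$.

By Eqs. (9) and (10),

$$\Theta_t^*\varpi_t=\varpi_0+\varepsilon tb\,(m\chi+\rho-\chi')\,dq=\varpi_0 .$$

So $\Theta_t$ maps leaves to leaves. Near $\partial E$ this gives

$$Q_t\circ\Theta_t=f_t\circ Q_0,\qquad f_t(q)=Q_t(t\chi(q),q). \tag{12}$$

*Step 4: the graph.* When $\varepsilon=0$, the map $(Y,\lambda)\mapsto(y,q)$ is the identity up to $O(Y^2)$. So $\Lambda(Q_0)$ is a graph near $\partial E$ with $F=O(\sigma^2)$. It has a potential $\psi=O(\sigma^3)$.

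Multiply $\psi$ by a fixed even cutoff function of $\sigma/d$, equal to one near zero and supported in $[-1,1]$. The product is $O(d^{1/2})$ in $C^{2,1/2}$ and $O(1)$ in $C^3$. For small $\varepsilon>0$ the surface $\Lambda(Q_0)$ still contains $\partial E$. So it still has a potential, which depends smoothly on $\varepsilon$, and the same bounds hold once $\varepsilon$ is small in terms of $d$. Adding $\psi_\nu$ defines $\Lambda_0$ and proves (a).

*Step 5: the index near the origin.* By uniqueness, $\Delta_0^0(\zeta)=(0,\zeta)$. By continuity there is $a>0$ such that, for $|z|<a$ and small $t$, the disk $\Delta_z^t$ lies near $E$ and its boundary lies in $\Theta_t(\Lambda(Q_0))$.

By Eq. (12), the holomorphic function $Q_t\circ\Delta^t_z$ maps the unit circle into the Jordan curve $\Gamma_t=f_t(S^1)$. It is uniformly close to $\zeta$. By the argument principle it is a conformal map onto the interior of $\Gamma_t$. It vanishes at $0$, where its derivative is $\lambda'(0)=1/n_t(z)$. Thus $1/n_t(z)$ is the conformal radius of the interior of $\Gamma_t$ at $0$, which does not depend on $z$.

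We have $f_0(q)=q$ and $\partial_tf_t|_{t=0}=-\varepsilon b\chi$. The first variation of the logarithm of the conformal radius of the unit disk is the mean normal velocity of its boundary. Here it is $\operatorname{Re}\langle-\varepsilon b\chi/q\rangle=-\varepsilon$, by Eq. (11). This proves (b).

*Step 6: the case $\varepsilon=0$.* Now $f_t$ is the identity, so $c(t)\equiv1$. By Eq. (3),

$$\partial_t\log n_t=\langle\partial_t\eta_t+\nabla\eta_t\cdot\partial_tU\rangle .$$

Take $z=1/20$ and $t=0$. The boundary of the disk lies in $|\sigma|\le1/8$. On this strip, as $d\to0$, we have $F\to0$ in $C^1$, while $\partial_tF_t$ stays bounded and $\partial_t\eta_t\to\operatorname{Im}d\theta(V)|_G$ uniformly. By Eq. (3), the disk tends to the standard one and $\partial_tU$ stays bounded in $L^2$. Hence $\partial_t\log n_t(1/20)$ tends to the mean of $\operatorname{Im}d\theta(V)$ over the curve $s=(\cos\theta)/20$ in $G$.

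As $w\to0$, we have $V\to-iX_P$ on this curve, so the mean tends to $-\langle P_s\rangle$. As $\nu\to0$, this tends to

$$-\Big\langle\frac{3s^2D-s^3D_s}{D^2}\Big\rangle<0.$$

This proves (c). ∎

Lemmas 4 and 5 give our main result.

**Theorem 1.** For every $A>0$ and $\gamma>0$ there are $a\in(0,A/80)$, $t_0>0$, a constant $c$, and a smooth family of simple planar indices $n_t\le1$ on $\Omega_A$, $|t|<t_0$, such that:

1. $\sup|n_t-1|+A\sup|\nabla n_t|<\gamma$.
2. The data of all rays with impact parameter at most $A/40$ are independent of $t$. These include all rays that meet $\Omega_{A/50}$.
3. $n_t=c+t$ on $\Omega_a$.

There is also a family with the same properties, except that (3) is replaced by the following: $n_t=c$ on $\Omega_a$ for all $t$, and $\partial_tn_t|_{t=0}\neq0$ at the point $z=A/80$.

**Proof**: By scaling we may take $A=4$. Use Lemma 5, with $\varepsilon>0$ for the first family and $\varepsilon=0$ for the second. Fix a cutoff $0\le\chi_0\le1$, supported in $\Omega_4$ and equal to one on $\overline\Omega_3$. Choose $c<1$ close to $1$ so that $cn_t\le1$, and replace $n_t$ by

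$$1+\chi_0\,(cn_t-1).$$

The new functions are indices on $\Omega_4$. They are independent of $t$ for $|z|\ge2$, and are as close to $1$ in $C^1$ as we please. In $\Omega_3$ the rays are unchanged and the optical lengths are multiplied by $c$.

The rays are nearly straight, so $|z|^2$ is uniformly convex along them. In particular, no ray is trapped and each crosses $\Omega_3$ at most once. A ray that meets $\Omega_{2/25}$ has impact parameter at most $1/10$. A ray with such an impact parameter enters $\Omega_3$ as required in Lemma 4. This proves (1) and (2). Property (3), after a reparametrization of $t$, and its variant follow from Lemma 5.

It remains to exclude conjugate points. For $2\le|z|\le4$ we have $|\partial_\varphi\sigma|\ge1$ where $|\sigma|\le d$. So the set of such $\varphi$ has measure $O(d)$. On this set $\nabla^2F$ is bounded independently of $d$, and elsewhere it is small with $\nu$. By Eq. (2), the curvature of the metric is as small as we please on $2\le|z|\le4$.

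On $\overline\Omega_3$ the function $\tau$ is constant along rays and $C^1$-close to $\varphi$. Each of its level sets is therefore a field of rays $\varphi=\varphi(z)$ with small gradient. Along every ray in $\overline\Omega_3$ this gives a normal Jacobi field $J$ without zeros. The ratio $J'/J$ is the divergence of the field of rays, so it is small. On the remaining parts of the ray the curvature is small, and the Riccati equation keeps $J'/J$ small. So $J$ has no zeros in $\overline\Omega_4$, and Sturm's theorem excludes conjugate points. A ray that misses $\overline\Omega_3$ meets only small curvature, and has none either. ∎

**Corollary.** Take the ROI $\Omega_a$ and the first family of Theorem 1.

(a) Every $n_t$ minimizes the TV over the ROI among all indices with the same interior data. This holds for isotropic and anisotropic TV of any order, and for their finite difference versions on any mesh contained in $\Omega_a$. Every $C^\infty$ neighborhood of $n_0$ contains minimizers that differ from $n_0$ at every point of the ROI.

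(b) The smooth function $f=\partial_tn_t|_{t=0}$ equals $1$ on the ROI, and $\int f\,|dz|=0$ along every ray of $n_0$ through the ROI.

**Proof**: Each of the functionals in (a) is nonnegative and vanishes on constants. For (b), the endpoints and the optical length of a measured ray do not depend on $t$. By Fermat's principle, the derivative of the length at $t=0$ is $\int f\,|dz|$. ∎

Part (b) shows that the null function excluded by Lemma 3 of [6] does exist along the rays of $n_0$, although these rays are exactly straight inside the ROI.

## 3. An Explicit Phantom

Theorem 1 keeps the ROI fixed while the difference between the two constants tends to zero. If the ROI may shrink with this difference, a radial phantom suffices, and the ambiguity is of the full size of the decrement. The definitions of an index and its data extend to $\mathbb R^N$ without change. The remaining notation of this section is independent of Section 2.

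**Theorem 2.** Let $N\ge2$ and $k\ge2$. There is $C$ such that, for all small $\delta>0$, there are simple indices $n_1,n_2$ on the unit ball of $\mathbb R^N$ with

$$\|n_j-1\|_{C^k}\le C\delta,\qquad n_1=1\ \text{ and }\ n_2=1-\delta\ \text{ on }\Omega_{\delta/32},$$

whose data agree for all rays with impact parameter at most $1/3$.

**Proof**: Fix a point $x_*$ with $|x_*|=r_0=1/8$, and put $r=|x-x_*|$. Let $m(\rho)$ be smooth, even, small in $C^1$ and supported in $|\rho|<3/4$. Define an index, radial about $x_*$, by

$$r=\rho\,e^{-m(\rho)},\qquad n=e^{m(\rho)}.$$

Then $\rho=rn$. We use the classical formulas of Herglotz [16, Ch. 2]. A ray whose initial line has distance $p$ from $x_*$ stays in a plane through $x_*$. Inside the ball $r\le2$, the polar angle that it sweeps and its optical length are

$$2\int_p^2\frac{p\,(1/\rho-m')}{\sqrt{\rho^2-p^2}}\,d\rho\qquad\text{and}\qquad2\int_p^2\frac{\rho^2(1/\rho-m')}{\sqrt{\rho^2-p^2}}\,d\rho .$$

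Let

$$Rm(p)=2\int_p^\infty\frac{m\,\rho\,d\rho}{\sqrt{\rho^2-p^2}}=-2\int_p^\infty m'\sqrt{\rho^2-p^2}\,d\rho .$$

The angle and the length differ from their vacuum values by $-(Rm)'$ and $Rm-p(Rm)'$. Every ray in the statement has $p<1/2$. So its data depend only on the restriction of $Rm$ to $[0,1/2]$.

For any $H\in C_c^\infty(1/2,3/4)$, Abel inversion gives a smooth even function $g$, supported in $|\rho|<3/4$, with $Rg=H$. For $|\rho|<1/2$,

$$g(\rho)=-\frac1\pi\int H(p)\,p\,(p^2-\rho^2)^{-3/2}\,dp .$$

The functions $p(p^2-r_0^2)^{-3/2-j}$, $0\le j\le k$, are linearly independent. We can therefore choose $H$ so that $g(\rho)=1+O(|\rho-r_0|^{k+1})$.

Let $\chi$ be a cutoff supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Put $\rho_1=r_0(1-\delta)$. For $\rho\ge0$ define

$$m_1=\log(1-\delta)\,(1-g)\,\chi\Big(\frac{\rho-\rho_1}{r_0\delta}\Big),\qquad m_2=m_1+\log(1-\delta)\,g .$$

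Both are $O(\delta)$ in $C^k$, because $1-g$ vanishes to order $k+1$ at $r_0$. The corresponding indices are thus within $O(\delta)$ of $1$ in $C^k$, and are simple for small $\delta$. Their data agree because $Rm_1=Rm_2$ on $[0,1/2]$.

Finally, $m_1=0$ for $|\rho-r_0|\le r_0\delta/2$, and $m_2=\log(1-\delta)$ for $|\rho-\rho_1|\le r_0\delta/4$. Hence $n_1=1$ and $n_2=1-\delta$ on the shell $|r-r_0|\le r_0\delta/4$, which contains $\Omega_{\delta/32}$. ∎

## 4. Discussions and Conclusion

The uniqueness theorems of interior tomography do not extend, as stated, to exact geometrical optics. For a suitable weak and simple planar specimen, an index that is constant on a small ROI is not determined there, even among its immediate neighbors. TV minimization over the ROI cannot select the correct value. For another such specimen, knowing the index on a small subregion does not determine it on a larger ROI. Neither failure is repaired by measuring the optical length and the ray displacement in addition to the deflection.

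The results have three limits. First, the radius $a$ in Theorem 1 depends on $\gamma$, and we have not estimated it. We do not know whether uniqueness holds when $a/A$ is fixed first and the index is then required to be sufficiently close to vacuum. Theorem 2 shows that any such threshold, in any fixed $C^k$ norm on the unit disk, must be $O(a)$ as $a\to0$. Second, the specimens are specially constructed, and we make no claim about generic ones. Third, the model neglects diffraction, which matters for hard x-rays at the scale $\delta A$ of Theorem 2. The theorems therefore concern the theoretical exactness of interior tomography, and do not rule out accurate reconstructions in practice.
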